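\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\On}{\mathsf{on}}
\newcommand{\DNNF}{\mathsf{DNNF}}
\newcommand{\dDNNF}{\mathsf{d}\textsf{-}\mathsf{DNNF}}
\newcommand{\decDNNF}{\mathsf{dec}\textsf{-}\mathsf{DNNF}}
\newcommand{\OBDD}{\mathsf{OBDD}}
\newcommand{\kcps}{\mathsf{kcps}}
\newcommand{\CPOG}{\mathsf{CPOG}}
\newcommand{\sSAT}{\#\mathsf{SAT}}
\newcommand{\mSAT}{\mathsf{MaxSAT}}

\newtheorem{observation}{Observation}

\begin{document}
\title{Certified deterministic DNNF as proof systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Capelli obtained proof systems for \#SAT and MaxSAT from decision DNNF whose
  $0$-sinks are labeled with clauses. We extend his theorem to unrestricted
  deterministic DNNF. The check takes deterministic polynomial time once the
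  labeled circuit is known to be unambiguous, and randomized polynomial time
  otherwise. For $2$-CNF, and for every CNF with one selector per clause, we
  show that every equivalent deterministic DNNF can be checked in the same
  sense, with no labels and no proof of equivalence. For \#SAT, the gain is
  exponential: we give Horn formulas on $2n$ variables that have OBDD of size
  $O(n^2)$ and short proofs in our system, but need certified decision DNNF of
  size $2^{\Omega(n)}$, even if all entailed clauses are allowed as labels. We
  also prove that Capelli's system for MaxSAT is incomparable with MaxSAT
  resolution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A proof system in the sense of Cook and Reckhow~\cite{CR79} lets a solver
justify its answer with a certificate that is verified in polynomial time.
Capelli~\cite{Cap19} used knowledge compilation to build such a system, called
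$\kcps$, for $\sSAT$ and $\mSAT$. A certificate is a decision DNNF ($\decDNNF$)
in which each $0$-sink names a falsified clause. His main theorem says that these
labels can be verified in polynomial time and guarantee that the formula entails
the circuit. For $\mSAT$, the circuit represents the \emph{selector formula},
where each clause can be switched off by a fresh variable. He left three
questions. Does the method extend to deterministic DNNF ($\dDNNF$)? Can a formula
have a small $\decDNNF$ but no small certified one? How does $\kcps$ compare with
$\mSAT$ resolution~\cite{BLM07}?

Several systems for $\sSAT$ have appeared since. Those
of~\cite{CLM21,FHR22,BHK26} follow top-down solvers, and their proofs contain or
yield a $\decDNNF$ (see also~\cite{BHS23}). The system $\CPOG$~\cite{BNAH25}
accepts all $\dDNNF$, even with negations. It requires resolution proofs that the
circuit is deterministic and that it is equivalent to the formula, so a small
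circuit does not by itself give a small certificate. The framework
$\mathsf{CLIP}$~\cite{CCS24} combines general circuits with propositional proofs
and can simulate $\CPOG$. Berkholz and Micun~\cite{BM26} study refutations whose
lines are \emph{structured} $\dDNNF$, and note that their conjunction rule is
$\mathsf{coNP}$-hard to verify without structure. Beyersdorff et
al.~\cite{BFHHK24} answered the second question for the basic system $\kcps$.
They also considered the stronger system $\kcps^+$, where labels may be derived
by resolution. It is simulated by the restriction $\CPOG^{\mathsf{dec}}$ of
$\CPOG$ to $\decDNNF$, which is simulated by $\CPOG$. We know of no published
separation between these three systems.

In this paper, we address all three questions. We first extend Capelli's theorem
to $\dDNNF$, with no structural restriction (Theorem~\ref{thm:check}). The check
is deterministic when the labeled circuit is known to be unambiguous, and
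randomized otherwise. We then show that for selector formulas and for $2$-CNF,
\emph{every} equivalent $\dDNNF$ can be checked without labels
(Theorem~\ref{thm:free} and Corollary~\ref{cor:free}). Capelli's certificates
for $\mSAT$ thus need neither the labels nor the restriction to decision nodes,
provided that determinism is proved or tested at random. For the same formulas,
the equivalence proofs of $\CPOG$ can be replaced by a polynomial time test.

For $\sSAT$, our system contains $\kcps^+$, and on a family of Horn formulas it
is exponentially more succinct than every system based on $\decDNNF$. A second
family has $\OBDD$ of quadratic size but needs certified $\decDNNF$ of size
exponential in the number of variables, even when all entailed clauses are free
to use as labels (Theorem~\ref{thm:lower}). It follows that both simulations
above are strict (Corollary~\ref{cor:cpog}). We do not claim a separation of our
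system from unrestricted $\CPOG$ or from $\mathsf{CLIP}$. Finally, we prove that
$\kcps$ and $\mSAT$ resolution are incomparable (Theorem~\ref{thm:maxres}).

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:systems} defines
certified $\DNNF$ and the resulting proof systems. Section~\ref{sec:lower}
proves the separations.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Assignments and Boolean functions.} Let $X$ be a finite nonempty set
of variables. For $\tau \in \{0,1\}^X$ and a partial assignment $\rho$, we write
$\tau[\rho]$ for $\tau$ overwritten by $\rho$. We identify formulas and circuits
with the $\{0,1\}$-valued functions they define on $\{0,1\}^X$. We write $\#f$ for
the number of models of $f$, and $f \Rightarrow g$ if $f \leq g$. A \emph{term}
is a consistent conjunction of literals.

\paragraph{CNF.} We assume that no clause is a tautology. For a CNF $F$, the
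problem $\sSAT$ asks for $\#F$, and $\mSAT$ asks for the largest number $M(F)$ of
clauses satisfied by one assignment. The \emph{selector formula} of $F$ is
$\tilde F = \bigwedge_{C \in F} (C \vee \neg s_C)$, where the $s_C$ are fresh
variables. Then $M(F)$ is the largest number of true selectors in a model of
$\tilde F$, and $\#F$ is the number of models of $\tilde F$ with all selectors
true.

\paragraph{Cook-Reckhow proof systems.} A proof system for $\sSAT$ is a
polynomial time function whose range is the set of pairs $(F,\#F)$, and likewise
for $\mSAT$. Its inputs are called certificates. A system \emph{simulates}
another if its shortest certificates are at most polynomially larger. Throughout,
$P$ is a refutation system for CNF that simulates resolution.

\paragraph{$\DNNF$.} A $\DNNF$ $D$ is a directed acyclic graph with one source,
whose sinks are $0$-sinks or $1$-sinks. Every other node has two outgoing edges
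and is a $\vee$-node, a $\wedge$-node, or a \emph{decision node} that tests a
variable and has one edge for each of its values. We write $D(\alpha)$ for the
subcircuit with source $\alpha$, and $\var(\alpha)$ for the set of variables
tested in it. We require that no path tests a variable twice, and that
$\var(\beta) \cap \var(\gamma) = \emptyset$ for the successors $\beta,\gamma$ of
each $\wedge$-node (\emph{decomposability}). Viewing a literal as a decision node
shows that this is the usual notion~\cite{DM02} up to a constant factor in size.

A \emph{run} from $\alpha$ on $\tau$ is a tree obtained by unfolding $D$ from
$\alpha$ down to the sinks. It follows the edge selected by $\tau$ at a decision
node, both edges at a $\wedge$-node, and one edge of its choice at a $\vee$-node.
Runs of $D$ start from the source. A run is \emph{accepting} if all its leaves are
$1$-sinks, and $D(\tau)=1$ if $D$ has an accepting run on $\tau$.

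We call $D$ a $\dDNNF$ if no assignment has two accepting runs. This is the usual
determinism once the nodes in no accepting run are removed (see
Observation~\ref{obs:live}). A $\decDNNF$ is a $\DNNF$ without $\vee$-nodes. A
$\DNNF$ is \emph{ordered} if it has no $\wedge$-node and all paths respect one
order of the variables. An $\OBDD$ is an ordered $\decDNNF$.

\paragraph{Tractable queries.} To \emph{condition} $D$ on $\rho$, we replace each
decision node on a variable of $\rho$ by the successor that $\rho$ selects. The
runs of the result on $\tau$ correspond to the runs of $D$ on $\tau[\rho]$. We
use the following standard facts.

\begin{theorem}[\cite{Dar01a,Dar01b}]
  \label{thm:queries}
  Given a $\DNNF$ $D$, one can in polynomial time decide whether $D$ entails a
  given clause, and maximize over the models of $D$ the number of true variables
  in a given set. If $D$ is a $\dDNNF$, one can also compute $\#(D \wedge T)$ for
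  a given term $T$ in polynomial time.
\end{theorem}

\section{Deterministic DNNF based proof systems}
\label{sec:systems}

To use a circuit $D$ as a certificate for $F$, we must check that the two are
equivalent. Theorem~\ref{thm:queries} handles $D \Rightarrow F$, whereas deciding
$F \Rightarrow D$ is $\mathsf{coNP}$-complete already for
$\decDNNF$~\cite[Theorem~2]{Cap19}. In a $\decDNNF$, each assignment has a single
run, so reaching a $0$-sink means that it is rejected. With $\vee$-nodes, a model
may also reach a $0$-sink by a wrong choice. We therefore use two kinds of
$0$-sinks.

\subsection{Certified $\DNNF$}

\begin{definition}
  \label{def:cert}
  A \emph{certified $\DNNF$} is a $\DNNF$ in which some $0$-sinks are labeled
  with clauses. The other $0$-sinks are \emph{dead}. A run is \emph{valid} if it
  reaches no dead sink. The circuit is \emph{unambiguous} if no assignment has
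  two valid runs. It is \emph{correct} if:
  \begin{itemize}
  \item[(U)] every assignment has exactly one valid run;
  \item[(E)] whenever a valid run on $\tau$ reaches a sink labeled with $C$, we
    have $C(\tau)=0$.
  \end{itemize}
\end{definition}

Capelli's \emph{certified $\decDNNF$} are the case with no $\vee$-node and no
dead sink. There, (U) holds automatically and (E) is his notion of correctness.

A node is \emph{live} if there is a valid run from it on some assignment. Live
nodes are found bottom-up in linear time: a $\wedge$-node is live when both
successors are, and any other inner node is live when one successor is. To
\emph{trim} $D$, we turn the nodes that are not live into dead sinks and delete
what becomes unreachable. This preserves the valid runs.

\begin{observation}
  \label{obs:live}
  A node $\alpha$ occurs in a valid run of $D$ if and only if some path of live
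  nodes leads from the source to $\alpha$. In that case, two valid runs from
  $\alpha$ on one assignment yield two valid runs of $D$ on one assignment.
\end{observation}
\begin{proof}
  All nodes of a valid run are live. Conversely, take such a path. At each of its
  $\wedge$-nodes before $\alpha$, the other successor is live. The variable sets
  of these side circuits, the set $\var(\alpha)$, and the set of variables tested
  on the path before $\alpha$ are pairwise disjoint. So we can follow the path
  and fix a valid run in each side circuit, whatever the values on
  $\var(\alpha)$. This completes every valid run from $\alpha$. \qed
\end{proof}

The next theorem extends~\cite[Theorem~3]{Cap19}. Its randomized part is the
arithmetization of Blum, Chandra and Wegman~\cite{BCW80}, applied to $\dDNNF$
in~\cite{DH02}. Verifying a partition of the assignments by counting is the idea
behind hitting formulas~\cite{FHRSV24}, where the parts are terms.

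\begin{theorem}
  \label{thm:check}
  The correctness of an unambiguous certified $\DNNF$ can be decided in
  deterministic polynomial time. For arbitrary certified $\DNNF$, there is a
  randomized polynomial time test that always accepts a correct circuit and
  rejects an incorrect one with probability at least $1/2$.
\end{theorem}
\begin{proof}
  Let $D$ have $s$ nodes and let $n=|X|$. We start with (E). For a literal
  $\ell$, let $D_\ell$ be obtained by redirecting to a dead sink every decision
  edge that makes $\ell$ false. The valid runs of $D_\ell$ are exactly the trees
  that are valid runs of $D$ on some assignment satisfying $\ell$. Thus (E) fails
  if and only if, for some $\ell$, a sink whose label contains $\ell$ occurs in a
  valid run of $D_\ell$. By Observation~\ref{obs:live}, this is a reachability
  test.

  For (U), trim $D$ and attach a polynomial $p_\alpha$ to each node. It is $0$ at
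  dead sinks and $1$ at all other sinks. We add at $\vee$-nodes, multiply at
  $\wedge$-nodes, and take $(1-x)p_{\alpha_0} + x p_{\alpha_1}$ at a decision
  node on $x$ with successors $\alpha_0,\alpha_1$. By induction, $p_\alpha$ is a
  multilinear polynomial in $\var(\alpha)$, and $p_\alpha(\tau)$ is the number of
  valid runs from $\alpha$ on $\tau$. Let $p$ be the polynomial of the source. A
  multilinear polynomial is determined by its Boolean values, so (U) holds if and
  only if $p$ is the constant $1$.

  We next bound the numbers that arise in evaluating $p$. If a $\vee$-node
  $\alpha$ with $\var(\alpha)=\emptyset$ has two live successors, we reject, as
  (U) fails by Observation~\ref{obs:live}. Otherwise every node without variables
  has polynomial $0$ or $1$, and we treat it as a sink. By decomposability, a run
  visits any other node at most once. So each $p_\alpha$ is a sum of at most $2^s$
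  products of at most $n$ factors $x$ or $1-x$. Hence $p$ can be evaluated
  bottom-up at a rational point in polynomial time.

  If $D$ is unambiguous, then $p \leq 1$ on $\{0,1\}^X$. The average of $p$ on
  this set is $p(1/2,\dots,1/2)$, and we test whether it equals $1$. In general,
  we test whether $p$ equals $1$ at a uniformly random point of
  $\{1,\dots,2n\}^X$. If $p \neq 1$, this has probability at most $1/2$ by the
  Schwartz--Zippel lemma, since $p$ has degree at most $n$. \qed
\end{proof}

Removing the randomness in general would have a further consequence. Two read-once branching
programs $B,B'$ are equivalent if and only if $B \vee \neg B'$, with all
$0$-sinks dead, satisfies (U). No deterministic polynomial time algorithm is
known for this problem of~\cite{BCW80}.

\begin{corollary}
  \label{cor:sound}
  A correct certified $\DNNF$ $D$ is a $\dDNNF$. If a CNF $F$ entails all labels
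  of $D$, then $F \Rightarrow D$.
\end{corollary}
\begin{proof}
  Accepting runs are valid, so (U) gives the first claim. A model of $F$ has a
  valid run by (U). This run reaches no labeled sink by (E), so it is
  accepting. \qed
\end{proof}

\subsection{Circuits without labels}

For some formulas, the verifier can build the labels from any $\dDNNF$ it is
given. The idea is to sort the non-models by the first group of clauses they
falsify, and to represent each class by a conditioned copy of the circuit itself.
Checking a circuit against its own restrictions is familiar from the
permanent~\cite{KI04}. Knop~\cite{Knop17} studied related refutation systems,
based on branching programs with one extra variable per clause.

\begin{definition}
  Let $F$ be a CNF on $X$ without the empty clause. A \emph{layering} of $F$
  consists of an ordered partition $B_1,\dots,B_r$ of $X$, an assignment
  $\sigma$, and decision trees $\Delta_1,\dots,\Delta_r$. Let $G_i$ be the set of
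  clauses for which $B_i$ is the last block that they meet. We require that:
  \begin{itemize}
  \item every clause of $G_i$ has a literal on $B_i$ that is true under $\sigma$;
  \item every assignment that falsifies $G_i$ reaches a labeled leaf of
    $\Delta_i$, and each label is a clause of $G_i$ falsified by all assignments
    that reach its leaf.
  \end{itemize}
\end{definition}

\begin{lemma}
  \label{lem:layer}
  A layering can be computed in polynomial time for selector formulas, for
  satisfiable $2$-CNF and, for every fixed $c$, for satisfiable monotone CNF in
  which each variable occurs at most $c$ times.
\end{lemma}
\begin{proof}
  For a selector formula, put the original variables in $B_1$, give each selector
  its own block, and let $\sigma=0$. For a monotone CNF, use singleton blocks and
  $\sigma=1$. Then $|G_i| \leq 1$ and $|G_i| \leq c$ respectively. The tree
  $\Delta_i$ treats the clauses in turn and reads each one up to its first true
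  literal. It has at most $(|X|+1)^{|G_i|}$ leaves.

  For a satisfiable $2$-CNF, find a model and flip signs so that this model is
  $\sigma=0$. Every clause now has a negative literal. Draw an arc $x \to y$ for
  each clause $\neg x \vee y$. The blocks are the strongly connected components,
  ordered so that no arc goes to a later block. Every clause of $G_i$ then has a
  negative literal on $B_i$.

  The tree $\Delta_i$ first tests some $x_0 \in B_i$. If $x_0=1$, it tests $B_i$
  in the order of a search from $x_0$ along the arcs. The first value $0$ exposes
  a falsified clause of $G_i$, and the tree stops. If $x_0=0$, it searches along
  the reversed arcs and stops in the same way at the first value $1$. Two
  branches remain. If all of $B_i$ is $0$, then $G_i$ is satisfied. If all of
  $B_i$ is $1$, each clause of $G_i$ has at most one untested literal, and the
  tree evaluates these clauses in turn until one is false. So $\Delta_i$ has size
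  $O(|B_i|+|G_i|)$. \qed
\end{proof}

\begin{theorem}
  \label{thm:free}
  Let a CNF $F$ on $X$ be given with a layering.
  \begin{enumerate}
  \item For any Boolean function $f$ on $X$, one can decide whether $f=F$ in
    deterministic polynomial time, given an oracle that returns $\#(f \wedge T)$
    for terms $T$.
  \item From any $\DNNF$ $D$ on $X$, one can build in polynomial time a certified
    $\DNNF$ $D^*$ with labels in $F$, such that $D^*$ is correct and computes $F$
    if and only if $D$ is a $\dDNNF$ computing $F$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\rho_i$ be the restriction of $\sigma$ to $B_i \cup \dots \cup B_r$. It
  satisfies $G_i,\dots,G_r$ and assigns no variable of the other clauses. Hence
  $F(\tau[\rho_i])=1$ if and only if $\tau$ satisfies $G_1,\dots,G_{i-1}$. Let
  $\mathcal{T}_i$ be the set of terms describing the paths to the labeled leaves
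  of $\Delta_i$. These terms partition the assignments that falsify $G_i$. For
  $f:\{0,1\}^X \to \mathbb{N}$, define
  \[
    \Phi_f(\tau) = f(\tau) + \sum_{i=1}^r \sum_{T \in \mathcal{T}_i}
    T(\tau)\, f(\tau[\rho_i]).
  \]
  An assignment either satisfies $F$ or falsifies a first $G_i$. Therefore
  $\Phi_F=1$ everywhere.

  For the first item, check that $\#(f \wedge \neg C)=0$ for all $C \in F$, and
  reject otherwise. Now $f \leq F$, so every summand of $\Phi_f$ is at most the
  matching summand of $\Phi_F$. It follows that $\sum_\tau \Phi_f(\tau)=2^{|X|}$
  if and only if $f=F$. To compute this sum, let $T'$ be $T$ without its literals
  on variables of $\rho_i$, and let $k$ be the number of variables of $\rho_i$
  that are absent from $T$. Reading $\rho_i$ as a term, we have
  \[
    \sum_\tau T(\tau) f(\tau[\rho_i]) = 2^k \cdot \#(f \wedge \rho_i \wedge T').
  \]

  For the second item, make all $0$-sinks of $D$ dead. For each $i$ and each
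  $T \in \mathcal{T}_i$, whose leaf has label $C$, build a path of decision nodes
  that checks $T$ and sends all other edges to dead sinks. The path ends in a
  $\wedge$-node. One successor is a $0$-sink labeled with $C$. The other is a copy
  of $D$ conditioned first on $\rho_i$ and then on $T$. Let $D^*$ join $D$ and all
  these circuits by a tree of $\vee$-nodes.

  The circuit $D^*$ satisfies (E), because $T$ falsifies $C$. Its accepting runs
  correspond to those of $D$. So if $D^*$ is correct and computes $F$, then $D$
  is a $\dDNNF$ computing $F$. Conversely, let $f(\tau)$ be the number of
  accepting runs of $D$ on $\tau$. Then $D^*$ has $\Phi_f(\tau)$ valid runs on
  $\tau$. If $D$ is a $\dDNNF$ computing $F$, then $f=F$ and (U) holds. \qed
\end{proof}

\begin{corollary}
  \label{cor:free}
  Fix $c$. Let $F$ be a selector formula, a $2$-CNF, or a monotone CNF with at
  most $c$ occurrences of each variable. Whether a given $\dDNNF$ computes $F$
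  can be decided in deterministic polynomial time. Deciding whether a given
  $\DNNF$ is a $\dDNNF$ computing $F$ is in $\mathsf{coRP}$.
\end{corollary}
\begin{proof}
  Satisfiability is tractable for these formulas. If $F$ is unsatisfiable, we
  check that the circuit has no accepting run. Otherwise we apply
  Lemma~\ref{lem:layer} and Theorem~\ref{thm:free}, with
  Theorem~\ref{thm:queries} as the oracle. For the second claim, we test that
  $D^*$ is correct by Theorem~\ref{thm:check} and that $D^* \Rightarrow F$. This
  suffices by Corollary~\ref{cor:sound}. \qed
\end{proof}

Determinism matters here: deciding whether a $\DNNF$ computes the empty CNF
contains the tautology problem for DNF. On the other hand, the first item of
Theorem~\ref{thm:free} applies to every representation that supports conditioning
and counting, including the circuits with negations used by $\CPOG$.

\subsection{Proof systems}
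\label{sec:pc}

A deterministic verifier needs evidence of unambiguity. As in~\cite{BNAH25}, we
supply it at each $\vee$-node. Let $E(D)$ be the CNF with one extra variable
$e_\alpha$ per node and the following constraints, where $\alpha_0,\alpha_1$ are
the successors of $\alpha$:
\begin{itemize}
\item $\neg e_\alpha$ for a dead sink;
\item $e_\alpha \to e_{\alpha_0} \vee e_{\alpha_1}$ for a $\vee$-node;
\item $e_\alpha \to e_{\alpha_0}$ and $e_\alpha \to e_{\alpha_1}$ for a
  $\wedge$-node;
\item $e_\alpha \wedge \neg x \to e_{\alpha_0}$ and $e_\alpha \wedge x \to
  e_{\alpha_1}$ for a decision node on $x$.
\end{itemize}
Then $E(D) \wedge e_\beta \wedge e_\gamma$ is satisfiable if and only if some
assignment has valid runs from both $\beta$ and $\gamma$. An \emph{unambiguity
  proof} in $P$ consists of a refutation of $E(D) \wedge e_{\alpha_0} \wedge
e_{\alpha_1}$ for each $\vee$-node $\alpha$. By induction, it implies that $D$ is
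unambiguous. By Observation~\ref{obs:live}, every trimmed unambiguous circuit has
one. It does not involve the input formula.

\begin{lemma}
  \label{lem:ordered}
  A trimmed, ordered, unambiguous certified $\DNNF$ has an unambiguity proof of
  polynomial size in resolution.
\end{lemma}
\begin{proof}
  We follow the usual product construction. For every pair $\beta,\gamma$ with no
  assignment having valid runs from both, we derive a subclause of $\neg e_\beta
  \vee \neg e_\gamma$, by induction on the sum of the heights. If one node is a
  dead sink, we use its unit clause. If one is a $\vee$-node, we resolve its
  constraint with the clauses for its successors. Otherwise at least one is a
  decision node. Let $x$ be the earliest variable tested at $\beta$ or $\gamma$.
  For each value of $x$, advance the nodes that test $x$. The new pair does not
  depend on $x$, so induction applies to it. We resolve with the decision
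  constraints and then on $x$. Each pair costs $O(1)$ steps. \qed
\end{proof}

\paragraph{Proof system for $\sSAT$.} A certificate for $F$ in $\kcps^\vee[P]$
consists of:
\begin{itemize}
\item a correct certified $\DNNF$ $D$ computing $F$;
\item an unambiguity proof for $D$ in $P$;
\item a $P$-refutation of $F \wedge \neg C$ for each label $C$ that is not in $F$.
\end{itemize}
The verifier checks the refutations, then correctness by
Theorem~\ref{thm:check}, then $D \Rightarrow F$. By Corollary~\ref{cor:sound}, it
can output $(F,\#D)$.

We write $\kcps[P]$ for the restriction to certified $\decDNNF$. This is the
combined system proposed in~\cite{Cap19}, and it is $\kcps^+$ when $P$ is
resolution. As it is complete, $\kcps^\vee[P]$ is a Cook-Reckhow proof system. A
randomized verifier can omit the unambiguity proof.

\paragraph{Proof system for $\mSAT$.} Here no labels are needed. We regard an
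unlabeled circuit as a certified one in which all $0$-sinks are dead.
Corollary~\ref{cor:free} and Theorem~\ref{thm:queries} give the following.

\begin{corollary}
  For every CNF $F$, every $\dDNNF$ computing $\tilde F$ is by itself a
  certificate of both $M(F)$ and $\#F$ for a randomized polynomial time verifier
  with one-sided error. Together with an unambiguity proof in $P$, it is a
  certificate in a Cook-Reckhow proof system.
\end{corollary}

The unambiguity proof is empty for a $\decDNNF$, so this system simulates that
of~\cite{Cap19}. It can also be omitted for structured $\dDNNF$, whose
determinism is decidable in polynomial time~\cite[Lemma~7]{BM26}.

\section{Lower bounds}
\label{sec:lower}

\subsection{Separations for $\sSAT$}

Let $d \geq 3$, $V = \mathbb{F}_2^d \setminus \{0\}$ and $n=|V|$. We call the
elements of $V$ \emph{points} and the sets $\{u,v,u+v\}$ with $u \neq v$
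\emph{lines}. Each point $v$ has two variables $a_v,b_v$, and it is \emph{on} if
both are true. Let $\On(\tau)$ be the set of points that are on. For $S \subseteq
V$, let $N_S = \bigvee_{v \in S} (\neg a_v \vee \neg b_v)$. We define
\begin{align*}
  K_n &= \bigwedge_{\substack{|S|=3 \\ S \text{ not a line}}} N_S \;\wedge\;
        \bigwedge_{u \neq v} (N_{\{u,v\}} \vee a_{u+v}), \\
  H_n &= K_n \wedge \bigwedge_{u \neq v} (N_{\{u,v\}} \vee b_{u+v}).
\end{align*}
Both are Horn $6$-CNF with $2n$ variables and $O(n^3)$ clauses. Any four points
contain a triple that is not a line. So $\tau$ satisfies $H_n$ if and only if
$\On(\tau)$ is empty, a single point or a line. The models of $K_n$ are these,
together with the $\tau$ such that $\On(\tau)$ is a pair $\{u,v\}$ and
$\tau(a_{u+v})=1$.

\begin{lemma}
  \label{lem:upper}
  The formula $H_n$ has an $\OBDD$ of size $O(n^2)$. Both $H_n$ and $K_n$ have
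  certificates of polynomial size in $\kcps^\vee[P]$, with all labels in the
  formula.
\end{lemma}
\begin{proof}
  Fix an order of $V$ and read $a_v,b_v$ consecutively. The $\OBDD$ remembers how
  many points are on so far. If there is one, it remembers this point. If there
  are two, it remembers their sum. This takes $O(n)$ states per level.

  A \emph{box} is a set of assignments $\prod_{v \in V} Q_v$, where $Q_v \subseteq
  \{0,1\}^2$ constrains $(a_v,b_v)$. Classify the assignments by the set $S$ of
  the first four points that are on, or of all of them if there are fewer. Each
  class is a box. When $S=\{u,v\}$, split it further according to the three
  possible values of $(a_{u+v},b_{u+v})$. We obtain a partition into $O(n^4)$
  boxes. For either formula, each box consists of models or falsifies one fixed
  clause.

  Represent each box by an $\OBDD$ with $O(n)$ nodes whose $0$-sinks are dead. If
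  the box falsifies $C$, replace its $1$-sink by a $0$-sink labeled with $C$. Join
  these circuits by $\vee$-nodes and trim. The result is correct and ordered, so
  Lemma~\ref{lem:ordered} applies. \qed
\end{proof}

The next theorem is optimal up to the constant in the exponent, since a complete
decision tree can always be labeled. Its proof adapts the cut-and-paste method
for read-once branching programs~\cite[Chapter~16]{Juk12} to $\wedge$-nodes and
labels.

\begin{theorem}
  \label{thm:lower}
  Let $t=\lfloor n/3 \rfloor -1$.
  \begin{enumerate}
  \item Every correct certified $\decDNNF$ that computes $H_n$ and whose labels
    are entailed by $H_n$ has at least $2^t$ nodes.
  \item Every $\decDNNF$ computing $K_n$ has at least $2^t$ nodes.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $D$ be a $\decDNNF$ computing $f \in \{H_n,K_n\}$. Call $\tau$ \emph{quiet}
  if $\tau(a_v) \neq \tau(b_v)$ for all $v$. Quiet assignments are models of $f$.
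  We use two facts about a quiet $\tau$.

  \smallskip\noindent\emph{Fact A.} Suppose that a path from the source to
  $\alpha$ is compatible with $\tau$, and that $z$ agrees with $\tau$ outside
  $\var(\alpha)$. Then the path is compatible with $z$, and $f(z)=D(\alpha)(z)$.

  Indeed, the variables tested before $\alpha$ lie outside $\var(\alpha)$. So do
  the variables of the side circuits at the $\wedge$-nodes of the path. These
  circuits accept $\tau$, and hence accept $z$.

  \smallskip\noindent\emph{Fact B.} Let $R \subseteq V$ with $|R| \leq t$, and let
  $U = V \setminus R$. Join $u,v \in U$ by an edge if $u+v \in U$. This graph is
  connected and has no isolated vertex. For an edge $uv$, fix the variables of $R$
  as in $\tau$ and those of $U \setminus \{u,v\}$ to $0$. Then $f$ becomes the
  clause $N_{\{u,v\}}$.

  Indeed, for $u,u' \in U$, the set $R \cup (u+R) \cup (u'+R) \cup \{u,u'\}$ has
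  at most $3t+2<n$ elements, and any point outside it is a common neighbor of $u$
  and $u'$. After the restriction, only $u$ and $v$ can be on, and $a_{u+v}=0$.

  \smallskip\noindent\emph{A walk in $D$.} We build a path compatible with
  $\tau$. A point is \emph{touched} if one of its variables has been tested
  before the current node $\alpha$. We maintain the invariant that all variables
  of untouched points belong to $\var(\alpha)$. This holds at the source, since
  $f$ depends on all variables by Fact~B.

  Suppose that fewer than $t$ points are touched. By the invariant, $\alpha$ is
  not a sink. By the invariant and Fact~A, $D(\alpha)$ equals $f$ on the
  assignments that agree with $\tau$ on the touched points.
  \begin{itemize}
  \item If $\alpha$ is a decision node, follow $\tau$ to the successor $\beta$.
    At most $t$ points are now touched. With their variables fixed as in $\tau$,
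    the circuit $D(\beta)$ equals $f$, which depends on all remaining variables
    by Fact~B. So the invariant holds at $\beta$.
  \item If $\alpha$ is a $\wedge$-node, apply Fact~B with $R$ the set of touched
    points. For an edge $uv$, the restriction writes $N_{\{u,v\}}$ as the
    conjunction of the two restricted successors. This clause has a single
    non-model, so one of the two equals $N_{\{u,v\}}$ and tests all four
    variables. By connectivity and decomposability, one successor contains the
    variables of all untouched points. Move to it.
  \end{itemize}
  We stop as soon as $t$ points are touched.

  The walk learns one new bit of $\tau$ each time it touches a point, and it
  depends on nothing else. It is thus a complete decision tree of depth $t$ on
  quiet assignments. Choose one quiet assignment for each of its $2^t$ leaves. We
  show that their walks end in different nodes.

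  Suppose that the walks of two of them, $\tau$ and $\tau'$, both end in
  $\alpha$, and let $Y=\var(\alpha)$. The walks separate at a decision node on a
  variable $x$ of some point $w$, say with $\tau(x)=0$ and $\tau'(x)=1$. We have
  $x \notin Y$. The points other than $w$ form $(n-1)/2>t$ disjoint pairs with sum
  $w$. So the walk of $\tau$ leaves some pair $u,v$ with $u+v=w$ untouched, and
  $a_u,b_u,a_v,b_v \in Y$. By Fact~A, for every $\eta \in \{0,1\}^Y$,
  \begin{equation}
    \label{eq:paste}
    f(\tau[\eta]) = D(\alpha)(\eta) = f(\tau'[\eta]).
  \end{equation}
  Since $\tau$ and $\tau'$ are quiet, a point can be on in these assignments only
  if $\eta$ sets one of its variables to $1$.

  \smallskip\noindent\emph{First item.} Let $x'$ be the other variable of $w$, so
  that $\tau(x')=1$. Let $\eta$ be $1$ exactly on $\{a_u,b_u,a_v,b_v,x'\} \cap Y$.
  Then $\On(\tau[\eta])=\{u,v\}$, so $D(\alpha)(\eta)=0$. Hence a path compatible
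  with $\eta$ leads from $\alpha$ to a $0$-sink, with some label $C$. By Fact~A,
  both $\tau[\eta]$ and $\tau'[\eta]$ reach this sink, so both falsify $C$. They
  differ on $x$, so $x$ does not occur in $C$. Setting $x$ to $1$ in $\tau[\eta]$
  therefore still falsifies $C$. But now exactly the line $\{u,v,w\}$ is on, so
  this assignment is a model of $H_n$. This contradicts $H_n \Rightarrow C$.

  \smallskip\noindent\emph{Second item.} If $a_w \notin Y$, let $\eta$ be $1$
  exactly on $a_u,b_u,a_v,b_v$. In both $\tau[\eta]$ and $\tau'[\eta]$, exactly
  $u$ and $v$ are on. The two assignments differ on $a_w$, so exactly one
  satisfies $K_n$. If $a_w \in Y$, then $x=b_w$. Let $\eta$ be $1$ exactly on
  $a_w,a_u,b_u$. Then $\On(\tau[\eta])=\{u\}$, whereas $\On(\tau'[\eta])=\{u,w\}$
  and $\eta(a_{u+w})=\eta(a_v)=0$. Again exactly one satisfies $K_n$. Both cases
  contradict~\eqref{eq:paste}. \qed
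\end{proof}

With Lemma~\ref{lem:upper}, this shows that $\kcps^\vee[P]$ is exponentially
stronger than $\kcps[P]$. Moreover, it is not simulated by any system whose
certificates yield an equivalent $\decDNNF$ of polynomially related size.

The same formulas separate the systems of~\cite{BFHHK24}. In $\CPOG$, each node
$\alpha$ has a variable $e_\alpha$, with clauses stating that $e_\alpha$ equals
the value of $\alpha$. Let $e$ be the variable of the source. From these clauses,
a certificate proves in resolution that the $\vee$-nodes are deterministic, that
$e$ implies each clause of $F$, and that $F$ implies $e$. Expanding decision
nodes into $\wedge$ and $\vee$ gates costs $O(1)$ steps per node.

\begin{corollary}
  \label{cor:cpog}
  The formulas $H_n$ have certificates of polynomial size in
  $\CPOG^{\mathsf{dec}}$ and need size $2^{\Omega(n)}$ in $\kcps[P]$, for every
  $P$. The formulas $K_n$ have certificates of polynomial size in $\CPOG$ and
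  need size $2^{\Omega(n)}$ in $\CPOG^{\mathsf{dec}}$.
\end{corollary}
\begin{proof}
  The lower bounds are Theorem~\ref{thm:lower}. For $H_n$, take the $\OBDD$ of
  Lemma~\ref{lem:upper}. For $K_n$, take the disjunction of the boxes of models
  from the same proof. Determinism follows from Lemma~\ref{lem:ordered}. To show
  that $e$ implies a clause $C$, assume $\neg C$ and derive $\neg e_\alpha$
  bottom-up for every node with no accepting run consistent with $\neg C$.

  It remains to derive $e$ from the formula. We derive a subclause of $e \vee N_S$
  for every $S$ with $|S| \leq 4$, by decreasing size, ending with $S=\emptyset$.
  If $S$ contains a triple that is not a line, the formula contains such a
  subclause. Otherwise $|S| \leq 3$, and it suffices to give a refutation under
  the partial assignment that makes $e$ false and turns $S$ on. The clauses for
  the sets $S \cup \{v\}$ give $\neg a_v \vee \neg b_v$ for all $v \notin S$. If
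  $S=\{u,v\}$, the formula gives $a_{u+v}$. For $H_n$ it also gives $b_{u+v}$,
  which finishes this case.

  In all other cases, the clauses obtained describe one of the boxes of models.
  The circuit contains an $\OBDD$ that accepts this whole box. Go through the
  points from last to first. For each node $\alpha$ at which an assignment of the
  box starts reading the current point, derive $e_\alpha$ from the units for the
  next point and the constraints on the current one. This takes $O(1)$ steps per
  node. The definitions of the $\vee$-nodes above the $\OBDD$, if any, then give
  $e$, a contradiction. \qed
\end{proof}

\subsection{Separation for $\mSAT$}

A step of $\mSAT$ resolution~\cite{BLM07} replaces two clauses of a multiset by
$O(|X|)$ clauses on the same variables. It preserves the number of clauses
falsified by each assignment. A proof of the optimum turns $F$ into $|F|-M(F)$
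empty clauses and a satisfiable multiset of clauses. Following Filmus et
al.~\cite{FMSV23}, we use only this invariant. Our formula encodes the sink
function of Chattopadhyay, Mande and Sherif~\cite{CMS20}.

Consider a tournament between the players $1,\dots,k$, with a variable $z_{uv}$
for each $u<v$. Let $\ell_{u,v}=z_{uv}$ and $\ell_{v,u}=\neg z_{uv}$, and read
$\ell_{v,u}$ as ``$v$ beats $u$''. Let $L_k$ consist of the $k(k-1)$ clauses
\[
  C_{v,u} = \ell_{v,u} \vee \bigvee_{u'<u,\ u' \neq v} \neg \ell_{v,u'}
  \qquad (u \neq v).
\]
The clause $C_{v,u}$ is false exactly when $u$ is the first player who beats $v$.
A \emph{champion} is a player who beats all the others, and there is at most one.
So an assignment falsifies $k-1$ clauses if it has a champion, and $k$ clauses
otherwise.

\begin{theorem}
  \label{thm:maxres}
  For $k \geq 2$, the formula $\tilde L_k$ is computed by a correct certified
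  $\decDNNF$ with $O(k^3)$ nodes and labels in $\tilde L_k$. Every $\mSAT$
  resolution proof of the optimum of $L_k$ ends with at least $2^k-2k$ clauses,
  and so has $2^{\Omega(k)}$ steps.
\end{theorem}
\begin{proof}
  Read the games in the order $z_{12},z_{13},z_{23},z_{14},z_{24},\dots$, so that
  each player meets the opponents in increasing order. The state is the position
  in this list and the set of undefeated players. Suppose that an undefeated
  player $v$ loses to $u$. Then $C_{v,u}$ is false on every path through this
  edge, and we test its selector. The value $1$ leads to a new $0$-sink labeled
  with $C_{v,u} \vee \neg s_{C_{v,u}}$, and the value $0$ leads to the next state.
  If the loser was already defeated, we go directly to the next state. After the
  last game we accept.

  This circuit is correct and computes $\tilde L_k$. Just before a game $z_{uv}$,
  all players above $v$ are undefeated, and at most one player below $v$ is. So
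  there are at most $2k$ states per position, and $O(k^3)$ nodes in total.

  Now let a proof end with $k-1$ empty clauses and a multiset $G$. By the
  invariant, an assignment falsifies some clause of $G$ if and only if it has no
  champion. For every $v$, each non-tautological $C \in G$ contains a literal
  $\ell_{v,u}$, since otherwise we could falsify $C$ and let $v$ win every game.
  These literals are distinct for distinct $v$. So $C$ is falsified by at most a
  fraction $2^{-k}$ of the assignments. The fraction of assignments without a
  champion is $1-k2^{1-k}$. Hence $|G| \geq 2^k-2k$. \qed
\end{proof}

Thus $L_k$ has short certificates already in Capelli's system for $\mSAT$. The
lower bound holds for any calculus that adds no variable, preserves the cost of
every assignment and ends with nonnegative weights. In the other direction, there
are monotone $2$-CNF of size $O(n)$ that need size $2^{\Omega(n)}$ in Capelli's
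system~\cite[Corollary~3]{Cap19}. They are satisfiable, so they need no step of
$\mSAT$ resolution. Neither system simulates the other.

\section{Future work}
\label{sec:future}

Corollary~\ref{cor:free} leaves open whether equivalence with a $\dDNNF$ is
tractable for all Horn formulas, or even for all monotone $3$-CNF. We also do not
know whether a small $\dDNNF$ for $\tilde F$ can always be replaced by one with a
short unambiguity proof. This would remove the randomness from the certificates
for $\mSAT$ without requiring an equivalence test for read-once branching
programs. Finally, it remains to compare $\kcps^\vee[P]$ with unrestricted
$\CPOG$, and to measure in practice how the counting test of
Theorem~\ref{thm:free} compares with generating a proof of equivalence.

\end{document}
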